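\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Noise}{\mathsf{Noise}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\Odd}{\mathsf{Odd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sh}{\mathsf{h}}
\def\N{\mathcal{N}}

\begin{document}
\sloppy

\centerline{\Large\bf Amortized Quantum Communication With and Without}
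\smallskip
\centerline{\Large\bf Entanglement: an Exponential Separation for a Search Problem}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that prior entanglement can reduce \emph{amortized} two-way quantum communication exponentially, for a search problem whose answers have logarithmic length.

For all large $k$ and all $N\ge\lceil\log k\rceil^2$, we construct a two-player game with inputs of $\tilde O(k^6N)$ bits and answers of $O(\log k)$ bits. Players who share $N+O(\log k)$ EPR pairs win it with probability $1-o(1)$ without communicating. Suppose instead that the players face any number of independent copies at once, and spend $C\le k$ qubits of communication and $E$ ebits per copy. We prove that, whatever the number of rounds, they win an expected fraction at most $\frac12+\frac{C+E}{2N}+o(1)$ of the copies. The bound is asymptotically tight for $C+E\le N$, and the probability of exceeding it is exponentially small in the number of copies. In this range of communication the entanglement is therefore used up, and cannot be recycled from copy to copy.

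Taking $N=k$ gives a channel with $\lambda$-bit inputs, $O(\log\lambda)$-bit outputs and quantum information complexity zero, whose amortized cost in Yao's model is $\tilde\Omega(\lambda^{1/7})$ at small error. This answers a question of Touchette. The same lower bound holds for a promise search problem that is solved by one entanglement-assisted classical message of $O(\log\lambda)$ bits. We obtain no separation for Boolean functions, and we show that such a gap requires answers of $\Omega(\log\lambda)$ bits when the assisted protocol uses polynomially many EPR pairs.
\end{abstract}

\section{Introduction}

Information complexity measures the communication needed per copy when many copies of a task are solved together. Braverman and Rao \cite{BR11} proved this for classical protocols, and Touchette \cite{Tou14} proved it for quantum protocols implementing arbitrary bipartite channels. The quantum theorem lets the players share an unlimited entangled state, as in the model of Cleve and Buhrman \cite{CB97}, and its proof makes heavy use of that state. In the original model of Yao \cite{Yao93} there is no such state, and every ebit has to be paid for with communication. Touchette's paper ends by asking how the two models compare in information complexity and in amortized communication.

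The classical version of this question has an easy answer. By Newman's theorem \cite{New91}, a protocol for $n$ copies with $\lambda$-bit inputs needs only $O(\log(n\lambda))$ shared random bits, so the price of shared randomness per copy tends to zero.

Much less is known about entanglement, even for a single copy, a question that goes back to Buhrman and de Wolf \cite{BW01}. Hasegawa, Le Gall and Modanese \cite{HLM25} gave a relation that needs no communication with entanglement and linear communication without it. Its outputs are as long as its inputs, and the lower bound is linear in the output length. It thus gives no separation in the usual setting, where one player must produce the whole answer. Anselm, Kundu, Lalonde and Nayak \cite{AKLN26} recently found an exponential separation for a total function in the one-way setting. Their function is easy for two-way protocols, and they point to the lack of two-way lower bound methods that distinguish the two models. Gavinsky \cite{Gav09} constructed a nonlocal game with short answers that is hard for two-way \emph{classical} communication. That game needs only polylogarithmically many EPR pairs, so it is easy in Yao's model. He asked whether entanglement can also be stronger than quantum communication.

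An amortized separation faces an obstacle that a single-copy separation does not. The players can run a protocol, copy the answer, and run the protocol backwards to get their entanglement back \cite{BW01}. The cost of the entangled state is then spread over all copies. It is therefore not enough to show that a task needs a large entangled state. We have to show that a short answer forces the players to \emph{destroy} a large amount of entanglement, anew in each copy, even if they communicate exponentially more than the length of the answer.

\section{Overview of Results}

We construct such a task and determine, up to lower order terms, how much entanglement it destroys. The game has two parameters $k$ and $N\ge\lceil\log k\rceil^2$, and its answers have $O(\log k)$ bits. It can be won almost surely with about $N$ EPR pairs. Theorem \ref{th:main} states that with $C\le k$ qubits of communication and $E$ ebits per copy, the best achievable fraction of wins over many copies is
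\begin{align*}
\frac12+\frac12\min\Big(1,\frac{C+E}{N}\Big)\pm o(1)\qquad(k\to\infty).
\end{align*}
The upper bound holds for every number of copies, including one, and for every number of rounds. An essentially optimal protocol thus spends fresh EPR pairs on as many copies as it can afford, and guesses on the others.

For $N=k$ this separates the two models exponentially in amortized communication, both for a channel (Corollary \ref{cor:channel}) and for a search problem with a single output (Corollary \ref{cor:search}). To our knowledge, the latter is the first exponential separation between the two-way models for such a problem, even for one copy. It does not settle the question of \cite{AKLN26}, which concerns functions. Proposition \ref{prop:recycle} shows that EPR pairs can be recycled at a cost essentially proportional to the number of possible answers, which explains why our answers cannot be much shorter.

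The game is built on the table problem proposed by Cleve and Massar and studied in \cite{Gav09}. Positions are placed in a table, Alice knows their rows, and Bob knows their columns. The players must name a cell with two positions and produce a certain parity. We attach Pauli operators to the positions as labels. Labels from a group whose centre is detected only by large representations are also the key to \cite{AKLN26}. Our lower bound argument is different from those of both papers.

We associate with each protocol an \emph{amplitude}, a vector-valued function of the inputs whose squared norm gives the output probabilities. To win with probability above one half, the amplitude must show interference between the two positions of the chosen cell. This can happen in two ways. First, a component of the amplitude may depend on both labels. On larger cells the weight of such components would grow quadratically with the size of the cell, and a polynomial argument shows that this would push the total probability above one. Secondly, two components may each depend on the sign of one label. We show that each copy in which this happens costs a factor $2^N$ in Schmidt rank. Both estimates are multiplicative over copies, which is what gives an amortized bound.

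A probability has many square roots, and the argument needs one that hardly depends on irrelevant labels. We obtain it from the resolvent purification used in OpenAI's work on parallel repetition of entangled games \cite{OAI26}. The polynomial argument is in the tradition of \cite{Raz03,KSW07}, and the use of square roots of positive factorizations is in the spirit of \cite{LRS15}.

\paragraph{Organization.}
Section \ref{sec:prel} collects four tools and fixes the model. Section \ref{sec:game} defines the game and states the main theorem. Section \ref{sec:amp} constructs the amplitude, and Section \ref{sec:prop} establishes its properties and proves the theorem. Section \ref{sec:am} derives the consequences for Yao's model. We conclude with some open questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Analytic and Algebraic Tools}

Logarithms written $\log$ are in base $2$, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors. An \emph{effect} is an operator $A$ with $0\le A\le\one$. We write $\Phi_d$ for the standard maximally entangled state of Schmidt rank $d$.

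For $A\ge0$ on a finite-dimensional space $\mathcal H$, define $\Gamma(A):\mathcal H\to L^2((0,\infty);\mathcal H)$ by
\begin{align*}
(\Gamma(A)\xi)(\tau)=A(A+\tau)^{-1}\xi .
\end{align*}
Since $\int_0^\infty a^2(a+\tau)^{-2}d\tau=a$, we have $\Gamma(A)^\dagger\Gamma(A)=A$. Let $\varphi(a)=a\ln a$. The following inequality comes from \cite{OAI26}, and we include a proof.

\begin{lemma}\label{lem:res}
If $A\ge0$ is a random operator with finitely many values and mean $A_0$, then
\begin{align*}
\E\,(\Gamma(A)-\Gamma(A_0))^\dagger(\Gamma(A)-\Gamma(A_0))\le\E\varphi(A)-\varphi(A_0).
\end{align*}
\end{lemma}

\begin{proof}
Put $Y=(A+\tau)^{-1}$, $Y_0=(A_0+\tau)^{-1}$ and $X=A-A_0$. Then $AY-A_0Y_0=\tau YXY_0$. As $\tau Y\le\one$, the left side is at most $\int_0^\infty\tau\,\E[Y_0XYXY_0]\,d\tau$. The identity $Y=Y_0-Y_0XY_0+Y_0XYXY_0$ and $\E X=0$ turn this into $\int_0^\infty\tau(\E Y-Y_0)\,d\tau$. This equals the right side, because $\varphi(a)=\int_0^\infty\big(\frac a{1+\tau}-1+\frac\tau{a+\tau}\big)d\tau$.
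\end{proof}

Let $G=\{\pm X^pZ^q:p,q\in\{0,1\}^N\}$ be the real Pauli group on $N$ qubits. Its elements are real orthogonal matrices, and $|G|=2\cdot4^N$. It has $4^N$ one-dimensional representations, all trivial on $-\one$. By counting dimensions, its only other irreducible representation is the defining one, of dimension $2^N$. We let $G^s$ act on $(G^2)^s$, with the $c$-th factor multiplying both entries of the $c$-th pair on the left. The next lemma is the mixing argument of Gowers \cite{Gow08}.

\begin{lemma}\label{lem:mix}
Let $a,b$ be Hilbert space valued functions on $(G^2)^s$. Suppose that $b$ changes sign under the action of $-\one$ in any one factor of $G^s$. Then, for uniform $w\in G^s$ and $g\in(G^2)^s$,
\begin{align*}
\E_w\big\|\E_g\,a(g)\otimes b(wg)\big\|^2\le2^{-Ns}\,\E\|a\|^2\,\E\|b\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Expanding in orthonormal bases reduces the claim to scalar $a,b$. The functions with the stated sign property form a multiple $V\otimes V'$ of the irreducible representation $V$ of $G^s$ of dimension $2^{Ns}$. Hence $\E_g\,a(g)b(wg)=\Tr(w^{-1}X)$ for an operator $X$ on $V$, namely the partial trace of a rank one operator of trace norm at most $\|a\|_2\|b\|_2$. Schur orthogonality gives $\E_w|\Tr(w^{-1}X)|^2=2^{-Ns}\|X\|_2^2\le2^{-Ns}\|X\|_1^2$.
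\end{proof}

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial in $s$ variables that is nonnegative on $[0,\frac12]^s$, with mean at most $\epsilon$ on that cube. Suppose that $|Q(\theta)|\le H$ whenever all $\theta_c$ are complex numbers with $|\theta_c|\le1$. Then for every integer $\Delta\ge0$,
\begin{align*}
Q(0)\le\big(2e(1+\Delta/s)^2\big)^s\,(\epsilon+H2^{-\Delta}).
\end{align*}
\end{lemma}

\begin{proof}
For $\theta$ in the cube, Cauchy's estimate for $\zeta\mapsto Q(\zeta\theta)$ on $|\zeta|\le2$ bounds the homogeneous part of degree $j$ by $H2^{-j}$. So the truncation $P$ of $Q$ to total degree $\Delta$ satisfies $P(0)=Q(0)$, and $|P|$ has mean at most $\epsilon+H2^{-\Delta}$.

The orthonormal Legendre polynomials for the uniform probability measure on $[0,\frac12]$ satisfy $p_j^2\le2j+1$ there. The value $P(0)$ is the mean of $P$ times the kernel $\sum_{j_1+\dots+j_s\le\Delta}\prod_cp_{j_c}(0)p_{j_c}(\theta_c)$. The kernel has $\binom{\Delta+s}{s}\le(e(1+\Delta/s))^s$ terms, each of modulus at most $\prod_c(2j_c+1)\le(1+2\Delta/s)^s$.
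\end{proof}

For commuting projections $\Pi_1,\dots,\Pi_n$ and $S\subseteq[n]$, we write $\Pi_S=\prod_{c\in S}\Pi_c$.

\begin{lemma}\label{lem:count}
Let $F$ be a unit vector and $1\le s\le n$, and suppose that $\|\Pi_SF\|^2\le\epsilon$ whenever $|S|=s$. Then
\begin{align*}
\frac1n\sum_c\|\Pi_cF\|^2\le\frac{s-1}n+\binom ns\epsilon.
\end{align*}
If $0<\delta\le\frac13$, $s=\lceil\delta n\rceil$ and $\epsilon=\delta^{2s}$, the right side is at most $4\delta$.
\end{lemma}

\begin{proof}
Measure all the projections on $F$. At least $s$ of them accept with probability at most $\binom ns\epsilon$. In the special case, $\binom ns\delta^{2s}\le(e\delta)^s\le3\delta$.
\end{proof}

\subsection{Quantum Communication Model}

We use the protocols of \cite{Tou14}. Alice and Bob start with their inputs and a finite-dimensional pure state. They alternate local unitaries and messages in registers $C_1,C_2,\dots$ of fixed dimensions, and finally measure their outputs. The communication cost is $\sum_i\log\dim C_i$. There is no restriction on the number of messages.

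\begin{definition}
A \emph{$(C,E)$-protocol for $n$ copies} is a mixture, by shared randomness, of protocols with communication cost at most $Cn$ whose initial state has Schmidt rank at most $2^{En}$. \emph{Yao's model} is the case $E=0$.
\end{definition}

Allowing shared randomness in Yao's model only strengthens our lower bounds.

Let $\N$ be a bipartite channel and $\rho$ an input state. A protocol implements $n$ copies with error $\epsilon$ if, on a purification of $\rho^{\otimes n}$, the output of each copy together with its reference system is within $\epsilon$ in trace norm of the ideal state. The amortized cost $AQCC(\N,\rho,\epsilon)$ is the upper limit of the least cost per copy, with free entanglement. For $\epsilon>0$ it equals the quantum information complexity $QIC(\N,\rho,\epsilon)$, which is always at most the single-copy cost \cite{Tou14}. We write $AQCC^{\rm Yao}(\N,\rho,\epsilon)$ for the amortized cost in Yao's model.

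\section{The Game}\label{sec:game}

Throughout, $k$ is an integer larger than a suitable absolute constant. We set
\begin{gather*}
t=\lceil\log k\rceil,\qquad\delta=1/t,\qquad K=k^2t^7,\qquad R=k^3t^{10},\\
W=Rt,\qquad L=2W+3R,\qquad M=WL,\qquad\ell=\lceil\log M\rceil,
\end{gather*}
and we fix an integer $N\ge t^2$. All implied constants are absolute. There are $M$ \emph{positions}, which we identify with distinct strings in $\{0,1\}^\ell$.

\begin{definition}
In the \emph{labelled table game}, Alice's input $x$ gives each position $u$ a row $a_u\in[W]$ and a label $g_u\in G$. Bob's input $y$ gives it a column $b_u\in[W]$ and a label $h_u\in G$. Each row and each column has exactly $L$ positions. Alice outputs $(a,\alpha)$ and Bob outputs $(b,\beta)$, both in $[W]\times\{0,1\}^\ell$. They win if the \emph{cell} $\{u:a_u=a,\ b_u=b\}$ consists of exactly two positions $u,u'$ and
\begin{align}\label{eq:win}
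g_uh_u^{-1}=(-1)^{(\alpha\oplus\beta)\cdot(u\oplus u')}\,g_{u'}h_{u'}^{-1}.
\end{align}
\end{definition}

The inputs have $\lambda=O(k^6t^{22}N)$ bits. The two outputs together have $m=O(t)$ bits, and in particular $m\le k$.

To define the input distribution $\mu$, put $\gamma=\delta/\ln K$. Let $\pi$ be the distribution on $\{2,\dots,K\}$ with $\pi(j)=\frac\gamma{j(j-1)}$ for $j\ge3$ and the remaining mass on $2$. Note that $\pi(j)\ge\frac\gamma{j(j-1)}$ holds for $j=2$ too.
\begin{enumerate}
\item Draw a $W\times W$ array $(z_{ab})$ with independent entries of law $\pi$, conditioned on all row and column sums being at most $L$.
\item Choose disjoint sets $P_{ab}$ of sizes $z_{ab}$ uniformly at random. Their elements are the \emph{planted} positions.
\item Choose Alice's rows uniformly subject to $a_u=a$ on each $P_{ab}$. Independently, choose Bob's columns uniformly subject to $b_u=b$ on each $P_{ab}$.
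\item Choose all $g_u$, and elements $w_{ab}$, independently and uniformly in $G$. For $u\in P_{ab}$ set $h_u=\eta_uw_{ab}g_u$, with an independent uniform sign $\eta_u$. The other $h_u$ are independent and uniform.
\end{enumerate}

Call the array \emph{crowded} if some row or column sum exceeds $L-R=2W+2R$. Under $\pi$, the variable $z-2$ lies in $[0,K]$ and has mean at most $\gamma\ln K=R/W$. The Chernoff bound gives
\begin{align}\label{eq:crowd}
\Pr[\text{crowded}]\le2We^{-R/(3K)}=2We^{-kt^3/3}
\end{align}
for independent entries. The conditioning in step 1 removes only crowded arrays, so (\ref{eq:crowd}) holds under $\mu$ as well.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0$ such that the following holds for all large $k$ and all $N\ge t^2$.
\begin{enumerate}
\item[(i)] Players who share $\Phi_M\otimes\Phi_{2^N}$ and do not communicate win with probability at least $1-5\delta$ on every input in the support of $\mu$.
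\item[(ii)] Let $n\ge1$, $0\le C\le k$ and $E\ge0$, and put
\begin{align*}
\Upsilon=\frac12+\frac{C+E}{2N}+c_0\sqrt\delta .
\end{align*}
On inputs drawn from $\mu^{\otimes n}$, every $(C,E)$-protocol wins at most $\Upsilon n$ copies in expectation. It wins more than $\Upsilon n$ copies with probability at most $2e^{-\delta^2n}$.
\item[(iii)] For all $C,E\ge0$ and all large enough $n$, some $(C,E)$-protocol wins each copy with probability at least $\frac12+\frac12\min(1,\frac{C+E}N)-c_0\delta$, on all inputs in the support of $\mu^{\otimes n}$.
\end{enumerate}
\end{theorem}

We prove (i) and (iii) now. Part (ii) is proved in Section \ref{sec:proof}.

\noindent\hrulefill

\noindent Protocol $\Pi_0$ on input $(x,y)$, with shared state $M^{-1/2}\sum_u\ket u\ket u\otimes\Phi_{2^N}$:\\
-Controlled on her position $u$, Alice applies $g_u$ to her half of $\Phi_{2^N}$. Bob likewise applies $h_u$.\\
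-Alice measures the row $a$ of her position, and Bob measures the column $b$ of his.\\
-Each applies the Hadamard transform to the $\ell$ position qubits and measures them, obtaining $\alpha$ and $\beta$ respectively.

\noindent\hrulefill
\medskip

\begin{proof}[Proof of (i) and (iii)]
The outcome $(a,b)$ is distributed as the cell of a uniform position. Suppose that this cell is exactly a planted pair $P_{ab}=\{u,u'\}$. Since $(g\otimes h)\Phi_{2^N}=(gh^{-1}\otimes\one)\Phi_{2^N}$, the state after the second step is
\begin{align*}
\tfrac1{\sqrt2}\big(\eta_u\ket u\ket u+\eta_{u'}\ket{u'}\ket{u'}\big)\otimes(w_{ab}^{-1}\otimes\one)\Phi_{2^N}.
\end{align*}
The last step then gives $(-1)^{(\alpha\oplus\beta)\cdot(u\oplus u')}=\eta_u\eta_{u'}$, which is (\ref{eq:win}).

Let $Z_1=\sum(z_{ab}-2)$ and let $Z_2$ be the number of unplanted positions, so that $Z_1+Z_2=M-2W^2=3RW$. The sets $P_{ab}$ of size at least three contain at most $3Z_1$ positions, and each unplanted position spoils at most one planted pair. So at most $3Z_1+3Z_2=9RW\le5\delta M$ positions lie in cells that are not planted pairs. This proves (i).

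For (iii), the players use their prior entanglement and their communication to obtain the state of $\Pi_0$ for $\min(n,\lfloor\frac{Cn}{N+\ell}\rfloor+\lfloor\frac{En}{N+\ell}\rfloor)$ randomly chosen copies. In each other copy they output the row and column of a shared random position, with uniform $\alpha,\beta$. This wins with probability at least $(1-5\delta)/2$. The claim follows since $\ell/N=O(\delta)$.
\end{proof}

After $\Pi_0$ the players still hold a maximally entangled state, but it is rotated by an element $w_{ab}$ that neither of them knows. Part (ii) implies that they can neither repair this loss cheaply nor avoid it by playing differently.

\section{From Protocols to Amplitudes}\label{sec:amp}

\subsection{Postselected Strategies}

From now on $x,y$ denote $n$-tuples of inputs, and $o$ denotes one of the at most $2^{mn}$ tuples of outputs.

\begin{definition}
A \emph{postselected strategy of rate $\kappa\ge0$} for $n$ copies consists of a vector $\ket\psi=\sum_l\sigma_l\ket l\ket l$ with $\sigma_l\ge0$, and effects $A_o(x),B_o(y)$. With $\sigma=\sum_l\sigma_l\ket l\!\bra l$ and $p(o|x,y)=\bra\psi A_o(x)\otimes B_o(y)\ket\psi$, we require:
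\begin{enumerate}
\item[(S1)] $\E_{\mu^{\otimes n}}\sum_op(o|x,y)=1$;
\item[(S2)] $\|\psi\|^2\le2^{5kn}$;
\item[(S3)] $\Tr(\sigma A_o(x))\,\Tr(\sigma B_o(y))\le2^{\kappa n}$ for all $o,x,y$.
\end{enumerate}
Its \emph{value} is the expected fraction of copies won under the distribution $\mu^{\otimes n}(x,y)\,p(o|x,y)$.
\end{definition}

Messages are removed by postselected teleportation, as in \cite{LLR12}.

\begin{lemma}\label{lem:post}
Consider a protocol with communication cost $q$ and an initial state of Schmidt rank $D$. Its output distribution has the form $p(o|x,y)$ above, with $\|\psi\|^2=4^q$ and $\Tr(\sigma A_o(x))\Tr(\sigma B_o(y))\le2^qD$.
\end{lemma}

\begin{proof}
Give the players one state $\Phi_{\dim C_i}$ for each message. Instead of sending $C_i$, the sender projects $C_i$ and her half of this state onto $\Phi_{\dim C_i}$. The receiver uses the other half as the message. This reproduces the transmission with amplitude $1/\dim C_i$, and all operations are now local.

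Let $A_o(x)$ be the effect for Alice passing all her projections and giving her part of $o$, and define $B_o(y)$ similarly. Take $\psi$ to be $2^q$ times the enlarged initial state, and restrict the effects to its Schmidt supports. Then $\sigma=2^{q/2}\sigma_0\otimes\one_{2^q}$, where $\sigma_0$ holds the original Schmidt coefficients. Hence $\Tr\sigma\le2^{3q/2}\sqrt D$.

In the state $\sigma/\Tr\sigma$, Alice's added halves are maximally mixed and independent of everything else. Each of her projections therefore passes with conditional probability exactly $(\dim C_i)^{-2}$. If she sends $q_A$ qubits in total, then $\Tr(\sigma A_o(x))\le4^{-q_A}\Tr\sigma$. Multiplying by the same bound for Bob gives $4^{-q}(\Tr\sigma)^2\le2^qD$.
\end{proof}

The heart of the paper is the following bound.

\begin{theorem}\label{th:post}
For all large $k$, all $N\ge t^2$ and all $n\ge1$, a postselected strategy of rate $\kappa$ has value at most $\frac12+\frac\kappa{2N}+O(\sqrt\delta)$.
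\end{theorem}

We fix such a strategy until the end of Section \ref{sec:postproof}.

\subsection{The Distribution Seen from One Cell}

Consider one copy and fix a cell $(a,b)$. Let $\omega$ consist of all the other sets $P_{a'b'}$, together with both players' labels on them. Let $U$ be the set of positions outside these sets. Call $\omega$ \emph{good} if the sizes of these sets add up to at most $L-R$ in every row and every column. If $\omega$ is not good, the array is crowded. If it is good, every row and column has at least $R$ positions in $U$, and $|U|\ge WR\ge2K^2$.

When $\omega$ is good, we add auxiliary randomness. Choose a uniform set $I\subseteq[K]$ of size $z_{ab}$ and a uniform bijection $j\mapsto p_j$ from $I$ to $P_{ab}$. Enumerate the positions of row $a$ in $U$ as $u_1,u_2,\dots$, uniformly subject to $u_j=p_j$ for $j\in I$. Independently, enumerate the positions of column $b$ in $U$ as $v_1,v_2,\dots$, uniformly subject to $v_j=p_j$ for $j\in I$.

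Write $\sg_j$ for Alice's label at $u_j$ and $\sh_j$ for Bob's label at $v_j$. We call the indices $j\le K$ \emph{slots}, and put $\xi_j=(\sg_j,\sh_j)$. Alice's \emph{remainder} consists of the rest of her enumeration, and of her rows and labels on $U\setminus\{u_1,\dots,u_K\}$. Bob's remainder is defined in the same way.

\begin{lemma}\label{lem:slots}
Conditioned on a good $\omega$, these variables can be generated as follows.
\begin{enumerate}
\item Draw $I$ with probability $\pi(|I|)/\binom K{|I|}$, and independently a uniform $w=w_{ab}\in G$.
\item Draw $(u_j)_{j\le K}$ and $(v_j)_{j\le K}$ uniformly among the pairs of injective tuples in $U^K$ that agree on $I$.
\item Draw $\xi_1,\dots,\xi_K$ independently. For $j\notin I$, $\xi_j$ is uniform in $G^2$. For $j\in I$, $\sg_j$ is uniform and $\sh_j=\eta_jw\sg_j$ with a uniform sign $\eta_j$.
\item Draw the two remainders independently. The law of each depends only on $\omega$ and that player's tuple, and its labels are independent and uniform.
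\end{enumerate}
\end{lemma}

\begin{proof}
Since $\omega$ is good and $K\le R$, no value of $z_{ab}$ violates the constraints on the sums. Given the array, the law of $\omega$ does not depend on $z_{ab}$. So, given $\omega$, the size $z_{ab}$ has law $\pi$, and $P_{ab}$ is a uniform subset of $U$ of that size.

The number of positions of $U$ in each row is determined by $\omega$. Given $I$ and the $p_j$, Alice's rows and enumeration are uniform subject to $u_j=p_j$ for $j\in I$, and every injective $K$-tuple has the same number of completions. The same holds independently for Bob. The statements about labels follow from the definition of $\mu$.
\end{proof}

\subsection{The Amplitude}

An output tuple $o$ designates one cell in each copy $c\in[n]$. Apply the construction above to these cells, independently in each copy. This gives a finite probability space $\Omega_o$, a product over the copies, on which $(x,y)$ has law $\mu^{\otimes n}$. A subscript $c$ marks the variables of copy $c$, and we say that $c$ is good if $\omega_c$ is.

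For $r\in\{K,\dots,R\}^n$, let $A_o^r$ be the average of $A_o(x)$ over the labels $\sg_{c,j}$ with $c$ good and $j>r_c$. Define $B_o^{r'}$ in the same way from Bob's labels. The averaged labels are uniform and independent of all other variables. We will choose $r$ and $r'$ in Lemma \ref{lem:noise}, and we abbreviate $\bar A=A_o^r$ and $\bar B=B_o^{r'}$.

\begin{definition}
The \emph{amplitude} is the family $F=(F_o)_o$ of vector-valued functions
\begin{align*}
F_o=(\Gamma(\bar A)\otimes\Gamma(\bar B))\ket\psi\qquad\text{on }\Omega_o,
\end{align*}
regarded as a vector in the Hilbert space with norm $\|F\|^2=\sum_o\E\|F_o\|^2$.
\end{definition}

We have $\|F_o\|^2=\bra\psi\bar A\otimes\bar B\ket\psi$, so $\|F\|=1$ by (S1). More generally, suppose that an event, which may depend on $o$, does not involve the averaged labels. Its probability under the strategy is then $\|\one[\text{event}]F\|^2$.

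On the event that $c$ is good, let $\Av_{c,j}$ be the conditional expectation that averages over $\xi_{c,j}$ and keeps all other variables fixed, including $I_c$ and $w_c$. Put $\Df_{c,j}=\one-\Av_{c,j}$. By Lemma \ref{lem:slots}, these are commuting orthogonal projections. Let $\one_c$ be the indicator that $c$ is good and $|I_c|=2$. We study four orthogonal projections:
\begin{align*}
\Bad_c&=\one[c\text{ is not good}],&
\Noise_c&=\one[c\text{ is good}]\Big(\one-\prod_{j\in[K]\setminus I_c}\Av_{c,j}\Big),\\
\Pair_c&=\one_c\prod_{j\in I_c}\Df_{c,j}\prod_{j\in[K]\setminus I_c}\Av_{c,j},&
\Odd_c&=\one_c\sum_{i\in I_c}\eta_{c,i}\Big(\prod_{j\in I_c}\Av_{c,j}\Big)\eta_{c,i}.
\end{align*}
The two summands of $\Odd_c$ are mutually orthogonal projections, because the two signs are independent and uniform. Operators belonging to different copies commute.

\section{Properties of the Amplitude}\label{sec:prop}

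\subsection{Few copies are bad}

\begin{lemma}\label{lem:bad}
$\frac1n\sum_c\|\Bad_cF\|^2\le4\delta$.
\end{lemma}

\begin{proof}
Let $|S|=s=\lceil\delta n\rceil$, so that $n\le ts$. There are at most $2^{kn}$ outputs, and $\|F_o\|^2\le2^{5kn}$ pointwise. By (\ref{eq:crowd}),
\begin{align*}
\|\Bad_SF\|^2\le\big(2^{6kt}\cdot2We^{-kt^3/3}\big)^s\le\delta^{2s}.
\end{align*}
Apply Lemma \ref{lem:count}.
\end{proof}

\subsection{Unplanted labels hardly matter}

\begin{lemma}\label{lem:noise}
There are $r,r'$ for which $\frac1n\sum_c\|\Noise_cF\|^2\le4\delta$.
\end{lemma}

\begin{proof}
Consider the potential
\begin{align*}
\Psi(r)=\sum_o\E\bra\psi\varphi(A_o^r)\otimes B_o(y)\ket\psi .
\end{align*}
Replacing $B_o(y)$ by any $B_o^{r'}$ does not change it. For $a\in[0,1]$ and $z\ge0$ we have $-za-e^{-z}\le\varphi(a)\le0$. Taking $z=6kn\ln2$ and using (S1) and (S2), we get $-6kn\le\Psi(r)\le0$.

Choose $r$ to minimize $\Psi(r)-\frac\delta K\sum_cr_c$. Let $r-1_c$ denote $r$ with its $c$-th entry lowered by one. Minimality gives
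\begin{align}\label{eq:step}
\Psi(r)-\Psi(r-1_c)\le\delta/K\qquad\text{whenever }r_c>K.
\end{align}
Comparison with $(R,\dots,R)$ gives $\frac\delta K\sum_c(R-r_c)\le6kn$. Since $R=kKt^3$, at most $12n/t^2\le\delta n$ copies have $r_c=K$. Choose $r'$ in the same way for Bob.

Fix $c$ with $r_c,r'_c>K$, and fix a slot $j$. Let $\one_*$ indicate that $c$ is good and $j\notin I_c$. On this event, $\Av_{c,j}$ is the product of the averages $\Av^{\sg}$ over $\sg_{c,j}$ and $\Av^{\sh}$ over $\sh_{c,j}$, and $\bar B$ does not depend on $\sg_{c,j}$. The function $(\Gamma(\Av^{\sg}\bar A)\otimes\Gamma(\bar B))\ket\psi$ does not depend on $\sg_{c,j}$ either, so it is no closer to $F$ than $\Av^{\sg}F$ is. Lemma \ref{lem:res} yields
\begin{align}\label{eq:sens}
\|\one_*(F-\Av^{\sg}F)\|^2\le\sum_o\E\,\one_*\bra\psi\big(\varphi(\bar A)-\varphi(\Av^{\sg}\bar A)\big)\otimes\bar B\ket\psi .
\end{align}

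Now exchange entries $j$ and $r_c$ of Alice's enumeration, with their labels. On the event $\one_*=1$ both entries are unplanted, so the exchange preserves the measure. It leaves $x,y,\bar A$ and $\bar B$ unchanged, and it turns $\Av^{\sg}\bar A$ into $A_o^{r-1_c}$. We may therefore substitute $A_o^{r-1_c}$ for $\Av^{\sg}\bar A$ in (\ref{eq:sens}).

By Lemma \ref{lem:res}, on the event that $c$ is good, $\varphi(\bar A)-\varphi(A_o^{r-1_c})$ has a positive semidefinite average over $\sg_{c,r_c}$. It vanishes otherwise. So dropping $\one_*$ can only increase the right side, which then becomes the left side of (\ref{eq:step}).

The same bound $\delta/K$ holds for $\Av^{\sh}$. For commuting projections, $\one-\prod_iP_i\le\sum_i(\one-P_i)$. Summing over the $K$ slots and the two players gives $\|\Noise_cF\|^2\le2\delta$. The at most $2\delta n$ remaining copies contribute at most one each.
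\end{proof}

We fix these $r,r'$ from now on.

\subsection{The two planted labels hardly interact}

This is the step that uses the large cells in $\mu$. It does not depend on the amount of entanglement.

\begin{lemma}\label{lem:pair}
$\frac1n\sum_c\|\Pair_cF\|^2\le4\delta$.
\end{lemma}

\begin{proof}
Fix $S$ of size $s=\lceil\delta n\rceil$. By Lemma \ref{lem:count}, it suffices to show that $\|\Pair_SF\|^2\le\delta^{2s}$.

Let $\Lambda$ consist of $o$, the $\omega_c$ for $c\in S$, and all variables of the copies outside $S$. Write $\int d\Lambda$ for the sum over $o$ of the expectation over the rest of $\Lambda$, restricted to the event that every $c\in S$ is good. Its total mass is at most $2^{kn}$.

Below, $T=(T_c)_{c\in S}$ is a tuple of two-element subsets of $[K]$, and $I=(I_c)_{c\in S}$ satisfies $I_c\supseteq T_c$ for all $c$. Put
\begin{align*}
J_T=\prod_{c\in S}\ \prod_{j\in T_c}\Df_{c,j}\prod_{j\in[K]\setminus T_c}\Av_{c,j},\qquad
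\nu_T(I)=\E\big[\|(J_TF)_o\|^2\ \big|\ \Lambda,I\big].
\end{align*}
The projections $J_T$ are mutually orthogonal.

Let $\nu^0_T(I)$ be the same expectation under a \emph{relaxed} law. In this law we drop injectivity from step 2 of Lemma \ref{lem:slots} for the copies in $S$, and set $F=0$ if some tuple is not injective. In each copy both tuples are injective with probability at least $1-K^2/|U_c|\ge\frac12$. Hence $\nu_T^0\le\nu_T\le2^s\nu_T^0$. Define
\begin{align*}
Q(\theta)=\int d\Lambda\ \binom K2^{-s}\sum_T\sum_{I\supseteq T}\nu_T^0(I)\prod_{c\in S}\theta_c^{|I_c|-2}(1-\theta_c)^{K-|I_c|}.
\end{align*}
This polynomial is nonnegative on $[0,1]^S$. We need three estimates for it.

\emph{Value at zero.} Each two-element value of $I_c$ has probability at most $\binom K2^{-1}$. Therefore
\begin{align}\label{eq:zero}
\|\Pair_SF\|^2=\int d\Lambda\sum_T\Pr[I=T]\,\nu_T(T)\le2^sQ(0).
\end{align}

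\emph{Mean.} A given value of $I_c$ of size $j$ has probability
\begin{align*}
\frac{\pi(j)}{\binom Kj}\ge\gamma\,\frac{(j-2)!\,(K-j)!}{K!}=\frac\gamma K\int_0^1\theta^{j-2}(1-\theta)^{K-j}d\theta .
\end{align*}
By orthogonality of the $J_T$,
\begin{align*}
1=\|F\|^2\ge\int d\Lambda\sum_T\sum_{I\supseteq T}\Pr[I]\,\nu_T(I)\ge\Big(\frac{\gamma(K-1)}2\Big)^s\int_{[0,1]^S}Q .
\end{align*}
So the mean of $Q$ on $[0,\frac12]^S$ is at most $\epsilon=\big(\frac4{\gamma(K-1)}\big)^s$.

\emph{Size on the polydisc.} We claim that $|Q(\theta)|\le4^s2^{6kn}$ when all $|\theta_c|\le1$. Fix $\Lambda$ and $T$. Expanding the factors $\Df=\one-\Av$ writes $J_T$ as a signed sum of $4^s$ averaging operators. Each averages over a set $V$ of slots that contains all slots outside $T$. The corresponding term of $\nu^0_T(I)$ is $\E\langle F_o,F'_o\rangle$, where $F'$ is obtained from $F$ by independently resampling the pairs $\xi_{c,j}$ in $V$. Primes will denote resampled quantities. It suffices to show that the sum over $I$ of such a term, with the weights in $Q$, has modulus at most $\|\psi\|^2$.

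Condition also on the $w_c$, and on the positions and on both versions of the labels in the slots of $T$. The law of these variables does not depend on $I$. For each slot outside $T$, put
\begin{align*}
X_{c,j}=(u_{c,j},\sg_{c,j},\sg'_{c,j}),\qquad Y_{c,j}=(v_{c,j},\sh_{c,j},\sh'_{c,j}).
\end{align*}
Under the relaxed law, the pairs $(X_{c,j},Y_{c,j})$ are independent of one another, and each of $X_{c,j},Y_{c,j}$ is uniform on $U_c\times G^2$. They are independent of each other if $j\notin I_c$. If $j\in I_c$, they are coupled by a doubly stochastic operator $\mathsf K_c$, which depends only on $U_c$ and $w_c$.

For injective tuples,
\begin{align*}
\langle F_o,F_o'\rangle=\big\langle(\Gamma(\bar A')^\dagger\Gamma(\bar A)\otimes\one)\psi,\ (\one\otimes\Gamma(\bar B)^\dagger\Gamma(\bar B'))\psi\big\rangle .
\end{align*}
Average each of the two vectors over its player's remainder, and set it to zero if one of that player's tuples is not injective. By step 4 of Lemma \ref{lem:slots}, this gives functions $f_A(X)$ and $f_B(Y)$ that do not depend on $I$. Both have norm at most $\|\psi\|$ pointwise. The weighted sum over $I$ is exactly
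\begin{align*}
\Big\langle f_A,\ \bigotimes_{c\in S}\ \bigotimes_{j\in[K]\setminus T_c}\big((1-\theta_c)\mathsf K_c^0+\theta_c\mathsf K_c\big)\,f_B\Big\rangle_{L^2},
\end{align*}
where $\mathsf K_c^0$ is the projection onto the constants. Each factor fixes the constants, and acts on their orthogonal complement as $\theta_c$ times a contraction. It thus has norm at most one, and the claim follows.

Finally, apply Lemma \ref{lem:poly} with $H=4^s2^{6kn}$ and $\Delta=7kn$. We have $\Delta/s\le7kt$ and $H2^{-\Delta}\le(4\cdot2^{-k})^s\le\epsilon$. Since $1/\gamma=O(t^2)$ and $K=k^2t^7$, inequality (\ref{eq:zero}) gives
\begin{align*}
\|\Pair_SF\|^2\le2\Big(\frac{16e(1+7kt)^2}{\gamma(K-1)}\Big)^s=\big(O(t^{-3})\big)^s\le\delta^{2s}.
\end{align*}
\end{proof}

\subsection{Dependence on a single sign consumes entanglement}

\begin{lemma}\label{lem:odd}
$\frac1n\sum_c\|\Odd_cF\|^2\le\frac\kappa N+O(\delta)$.
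\end{lemma}

\begin{proof}
We first show that for every set $S$ of any size $s$,
\begin{align}\label{eq:odd}
\|\Odd_SF\|^2\le2^s\,2^{(m+\kappa)n}\,2^{-Ns}.
\end{align}
The projection $\Odd_S$ is a sum of $2^s$ mutually orthogonal projections, one for each way of choosing the smaller or the larger element $i_c$ of $I_c$ for all $c\in S$. Fix one of them and fix $o$. Condition on all variables except the $w_c$ and the pairs $\xi_{c,j}$ with $c\in S$ and $j\in I_c$. We may assume that $\one_c=1$ for all $c\in S$, since otherwise the projection vanishes.

Collect Alice's free labels in $g\in(G^2)^s$, and Bob's in $h=\eta wg$. Here $g$, $w\in G^s$ and the $2s$ signs $\eta$ are independent and uniform. We have
\begin{align*}
F_o=\sum_l\sigma_l\,a_l(g)\otimes b_l(h),\qquad a_l(g)=\Gamma(\bar A(g))\ket l,\qquad b_l(h)=\Gamma(\bar B(h))\ket l .
\end{align*}
Put $\tilde b_l(h)=\E_\eta\big[\prod_{c\in S}\eta_{c,i_c}\,b_l(\eta h)\big]$. The conditional mean square of the projected amplitude is $\E_w\|Z(w)\|^2$, where
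\begin{align*}
Z(w)=\sum_l\sigma_l\,\E_g\,a_l(g)\otimes\tilde b_l(wg).
\end{align*}

Negating both labels of one copy changes the sign of $\tilde b_l$. Also $\E\|\tilde b_l\|^2\le\E\|b_l\|^2=\bra l\E_h\bar B\ket l$ for uniform $h$, and $\E\|a_l\|^2=\bra l\E_g\bar A\ket l$. The triangle inequality, Lemma \ref{lem:mix} and Cauchy--Schwarz give
\begin{align*}
\E_w\|Z(w)\|^2&\le2^{-Ns}\Big(\sum_l\sigma_l\sqrt{\bra l\E_g\bar A\ket l\,\bra l\E_h\bar B\ket l}\Big)^2\\
&\le2^{-Ns}\,\Tr(\sigma\,\E_g\bar A)\,\Tr(\sigma\,\E_h\bar B)\le2^{\kappa n-Ns}.
\end{align*}
The last step is (S3), which is preserved by averaging. Summing over $o$ and over the $2^s$ projections proves (\ref{eq:odd}).

Take $s=\lceil(\kappa+m+3t)n/N\rceil$. If $s\le n$, Lemma \ref{lem:count} and (\ref{eq:odd}) give
\begin{align*}
\frac1n\sum_c\|\Odd_cF\|^2\le\frac{\kappa+m+3t}N+4^n2^{-3tn}.
\end{align*}
If $s>n$, this bound is trivial. The lemma follows from $m=O(t)$ and $N\ge t^2$.
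\end{proof}

\subsection{Proof of Theorem \ref{th:post}}\label{sec:postproof}

Fix a copy $c$, and suppress it from the notation for slots. The designated cell contains its planted set, which has at least two elements. A good copy can therefore be won only if $I_c=\{i,j\}$ has two elements and
\begin{align*}
\chi=\eta_i\eta_j(-1)^{(\alpha\oplus\beta)\cdot(u_i\oplus u_j)}
\end{align*}
equals $1$. This event involves no averaged label. With $F^*=\one_cF$, we get
\begin{align*}
\Pr[c\text{ is won}]\le\|\Bad_cF\|^2+\tfrac12+\tfrac12\langle F^*,\chi F^*\rangle .
\end{align*}

Split $F^*=F^{(1)}+F^{(2)}$ orthogonally, with $F^{(2)}=\Df_i\Df_jF^*$. Then
\begin{align*}
\langle F^*,\chi F^*\rangle\le\langle F^{(1)},\chi F^{(1)}\rangle+2\|F^{(2)}\|,\qquad
\|F^{(2)}\|^2\le\|\Pair_cF\|^2+\|\Noise_cF\|^2 .
\end{align*}
The second inequality comes from splitting $F^{(2)}$ with the projection $\Noise_c$.

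Given $o$ and all variables other than $\xi_i,\xi_j$, we can write $F^{(1)}=f_i(\xi_i)+f_j(\xi_j)$. The pairs $\xi_i,\xi_j$ are independent and their signs have mean zero, so
\begin{align*}
\big|\E\,\eta_i\eta_j\|f_i+f_j\|^2\big|=\big|2\operatorname{Re}\langle\E\eta_if_i,\E\eta_jf_j\rangle\big|\le\|\E\eta_iF^*\|^2+\|\E\eta_jF^*\|^2 .
\end{align*}
Here we used $\E\eta_if_i=\E\eta_iF^*$, which holds because $\Av_jF^{(2)}=0$, and the same identity for $j$. Averaging over the other variables and summing over $o$ gives $\langle F^{(1)},\chi F^{(1)}\rangle\le\|\Odd_cF\|^2$. Altogether,
\begin{align*}
\Pr[c\text{ is won}]\le\tfrac12+\tfrac12\|\Odd_cF\|^2+\|\Bad_cF\|^2+\sqrt{\|\Pair_cF\|^2+\|\Noise_cF\|^2}.
\end{align*}
Average over $c$, and use concavity of the square root together with Lemmas \ref{lem:bad}--\ref{lem:odd}. The value is at most $\frac12+\frac\kappa{2N}+O(\delta)+\sqrt{8\delta}$, as claimed.\ \rule{0.5em}{0.5em}

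\subsection{Proof of Theorem \ref{th:main}(ii)}\label{sec:proof}

We may fix the shared randomness, and we may assume that $C+E\le N$. By Lemma \ref{lem:post}, the protocol is a postselected strategy of rate $C+E$ with $\|\psi\|^2\le2^{2kn}$. Theorem \ref{th:post} gives the bound on the expectation.

For the tail bound we use the usual conditioning argument from parallel repetition \cite{Rao11}. Draw distinct copies $c_1,\dots,c_s$ uniformly, with $s=\lceil\delta n\rceil$. Let $q_j$ be the probability that $c_1,\dots,c_j$ are all won, with $q_0=1$.

For $j<s$, fix $c_1,\dots,c_j$ and the inputs and outputs of these copies. Let $p_0$ be the probability of these outputs given these inputs. Outputs with $p_0<2^{-(m+1)n}$ have total probability at most $2^{-n}$. For any other outputs, the conditional distribution on the remaining $n'\ge(1-\delta)n$ copies comes from a postselected strategy. We keep the effects, with the fixed data substituted, and replace $\psi$ by $\psi/\sqrt{p_0}$. Condition (S1) holds by the definition of $p_0$, and (S2) holds because $(2k+m+1)n\le5kn'$. The new rate is at most
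\begin{align*}
\frac{C+E+m+1}{1-\delta}\le C+E+O(\delta N).
\end{align*}

By Theorem \ref{th:post}, the copy $c_{j+1}$ is then won with conditional probability at most some number $\Upsilon_0=\frac12+\frac{C+E}{2N}+O(\sqrt\delta)$. We take $\Upsilon_0\ge\frac12$, and choose $c_0$ so that $\Upsilon\ge\Upsilon_0+2\delta$. There is nothing to prove unless $\Upsilon<1$. We have shown that $q_{j+1}\le\Upsilon_0q_j+2^{-n}$. Since $s\le(n+1)/2$, this gives
\begin{align*}
q_s\le\Upsilon_0^s+s2^{-n}\le\Upsilon_0^s+2^{-s}\le2\Upsilon_0^s .
\end{align*}

On the other hand, suppose that more than $\Upsilon n$ copies are won. Each of the $s$ successive draws then hits a won copy with conditional probability at least $\Upsilon-\delta\ge\Upsilon_0+\delta$. So this event has probability at most
\begin{align*}
2\Big(\frac{\Upsilon_0}{\Upsilon_0+\delta}\Big)^s\le2(1-\delta)^s\le2e^{-\delta^2n}.\qquad\rule{0.5em}{0.5em}
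\end{align*}

\section{Amortized Communication in Yao's Model}\label{sec:am}

\subsection{Exponential Separations}

Take $N=k$. The inputs then have $\lambda=\tilde O(k^7)$ bits, so $k=\tilde\Omega(\lambda^{1/7})$, and the outputs have $O(\log\lambda)$ bits. Let $\N_k$ be the channel that measures the inputs and runs $\Pi_0$, and let $\rho_k$ be the classical state that encodes $\mu$.

\begin{corollary}\label{cor:channel}
For every fixed $\epsilon\in[0,1)$, we have $QIC(\N_k,\rho_k,\epsilon)=AQCC(\N_k,\rho_k,\epsilon)=0$, whereas
\begin{align*}
(1-\epsilon-o(1))\,k\le AQCC^{\rm Yao}(\N_k,\rho_k,\epsilon)\le(1+o(1))\,k .
\end{align*}
\end{corollary}

\begin{proof}
The protocol $\Pi_0$ implements $\N_k$ exactly without communication, and its shared state can be sent with $k+\ell$ qubits. For the lower bound, measure the reference systems and the outputs. This shows that a protocol with error $\epsilon$ wins each copy with probability at least $1-5\delta-\epsilon/2$. Its cost per copy $C$ either exceeds $k$, or satisfies $1-5\delta-\frac\epsilon2\le\frac12+\frac C{2k}+c_0\sqrt\delta$ by Theorem \ref{th:main}(ii).
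\end{proof}

Consequently, a notion of information complexity that captures amortized communication in Yao's model cannot be bounded by any polynomial in $QIC$, the output length and the logarithm of the input length.

Next, consider the search problem in which $(x,y)$ is promised to lie in the support of $\mu$, and Bob alone must output a winning tuple $(a,\alpha,b,\beta)$.

\begin{corollary}\label{cor:search}
With entanglement, this problem is solved with worst-case error $o(1)$ by one classical message of $O(\log\lambda)$ bits. In Yao's model, for every fixed $\epsilon\in(0,\frac12)$ and every $n\ge1$, solving $n$ copies with error at most $\epsilon$ in each takes at least
\begin{align*}
(1-2\epsilon-o(1))\,kn=n\cdot\tilde\Omega(\lambda^{1/7})
\end{align*}
qubits of two-way communication. The leading constant $1-2\epsilon$ is attained as $n\to\infty$.
\end{corollary}

\begin{proof}
For the upper bounds, run $\Pi_0$ or the protocol of Theorem \ref{th:main}(iii), and let Alice send her outputs. For the lower bound, let Bob send each $(a,\alpha)$ back to Alice. This turns a protocol of cost $Cn$ into a $(C+m,0)$-protocol for the game. Either $C+m>k$, or Theorem \ref{th:main}(ii) applies.
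\end{proof}

Both lower bounds also hold if the players may borrow any finite-dimensional entangled state, provided that they return it unchanged and uncorrelated. Indeed, repeating such a protocol on successive blocks of copies drives $E$ to zero.

Larger values of $N$ are also of interest. For $N=k^d$ with fixed $d\ge2$, winning a $1-o(1)$ fraction of the copies with $k$ qubits of communication per copy takes $(1-o(1))N=\tilde\Omega(\lambda^{d/(d+6)})$ ebits per copy. For large $d$ this is close to the input length, while the answers remain logarithmic.

\subsection{Shorter Answers Allow Recycling}

The next proposition combines known ideas: the alternating measurements of Marriott and Watrous \cite{MW05}, their use for state repair \cite{CMSZ21}, and the test for EPR pairs of Aharonov et al.\ \cite{AHLNSV14}. The bound on the return time is a quantum form of Kac's lemma \cite{SKKA15}.

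\begin{proposition}\label{prop:recycle}
Let $\Pi$ be a protocol with classical inputs that uses $d\ge1$ EPR pairs and $q$ qubits of communication, and has at most $Z$ possible joint outputs. Let $0<\epsilon\le\frac12$. In Yao's model, $d$ independent runs of $\Pi$ on arbitrary inputs can be simulated within total variation distance $\epsilon$, at a cost per run of
\begin{align*}
O\Big(\frac Z\epsilon\Big(q+\log\frac{dZ}\epsilon\Big)\Big).
\end{align*}
\end{proposition}

\begin{proof}
Let $\psi$ be the projection onto the initial state of the work registers, which consists of the EPR pairs and local ancillas. Running $\Pi$, measuring the outputs and running $\Pi$ backwards performs a projective measurement $\{P_z\}$ at cost $2q$.

The measurement $\{\psi,\one-\psi\}$ can be performed within diamond distance $O(\zeta)$ at cost $O(\log\frac1\zeta)$. To do so, take a quantum expander as in \cite{AHLNSV14}. This is a list of $\mathrm{poly}(1/\zeta)$ unitaries $V_i$ such that the average of $V_i\otimes\overline{V_i}$ is within $\zeta$, in operator norm, of the projection onto $\Phi_{2^d}$. Alice prepares a uniform superposition over $i$ and applies $V_i$ under its control. She sends the index, with a qubit recording whether her ancillas are in their initial state. Bob applies $\overline{V_i}$ and makes one binary measurement, which accepts if the index is in the uniform superposition and all ancillas are in their initial state. He announces the result, and both players undo their unitaries.

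The players first distribute $d$ EPR pairs. For each run they alternate the two measurements until $\psi$ is found, and they output the first outcome $z$. Consider ideal measurements. The state stays in the sum of the ranges of the operators $P_z\psi$, which has dimension at most $Z$. Let $P$ project onto this space, and put $\mathcal T(X)=(\one-\psi)\sum_zP_zXP_z(\one-\psi)$. Then $\mathcal T(P)=P-\psi$, so
\begin{align*}
\sum_{j<J}\mathcal T^j(\psi)=P-\mathcal T^J(P)\le P .
\end{align*}
Since $\Tr\mathcal T^j(\psi)$ is the probability of needing more than $j$ alternations, each run takes at most $Z$ alternations in expectation.

Stop after $\lceil2dZ/\epsilon\rceil$ alternations in total. By Markov's inequality, all runs have finished with probability at least $1-\epsilon/2$. Taking $\zeta$ to be a small multiple of $\epsilon^2/(dZ)$ adds error at most $\epsilon/2$.
\end{proof}

In particular, suppose that $q=\mathrm{polylog}(\lambda)$, $d=\mathrm{poly}(\lambda)$ and $\epsilon$ is constant. Answers of $o(\log\lambda)$ bits then give an amortized cost of $\lambda^{o(1)}$ in Yao's model. Among such protocols, the answer length in Corollaries \ref{cor:channel} and \ref{cor:search} is optimal up to a constant factor.

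\section{Conclusion}

We have shown that the free entanglement in Touchette's characterization of amortized communication is essential. Removing it can raise the cost from zero to a quantity that is exponential in the output length. For the labelled table game, with at most $k$ qubits of communication per copy, we determined the tradeoff between entanglement, communication and success up to lower order terms.

Several questions remain. We do not know the best exponent in place of $1/7$, even for this game. Our polynomial argument limits the communication to about $\sqrt K$, and Lemma \ref{lem:noise} loses a further factor of about $k$ in the row length. Proposition \ref{prop:recycle} uses many rounds, so it leaves open how the two models compare in amortized communication for Boolean functions with a bounded number of rounds. Finally, the proof of Lemma \ref{lem:odd} counts consumed entanglement through a projection acting on the inputs. It would be interesting to know whether this is an instance of a general information cost for Yao's model.

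\end{document}
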